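\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Diagonal Spectral Regression on the Sphere\\ and Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral Bayesian regression on $\Sd$ treats the $p_L$ empirical harmonic
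coefficients of degree at most $L$ as independent Gaussian observations.
We study how many design points this requires as $L\to\infty$.
For regression functions of degree at most $L$ and Gaussian noise of known
variance $\sigma^2$, there is a sharp threshold $\delta_d$.
If $p_L/n$ tends to a limit below $\delta_d$, a suitable design yields an exact
Gaussian sequence model with noise variance $(1+o(1))\sigma^2/n$.
Above $\delta_d$, no design does.
The threshold is the same on every closed Riemannian manifold of dimension $d$.
It lies between the best lattice packing density and the Cohn--Elkies bound, so
it equals the sphere packing density for $d=1,8,24$ and lies in
$[0.9068,0.9070]$ for $d=2$.

We also prove that the least number of nodes in an approximate positive
cubature formula of degree $t$ on $\Sd$ has a single asymptotic value for all
tolerances that tend to zero subexponentially.
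On $\mathbb{S}^2$ this value is $(0.2756\ldots)\,t^2$.
For every $d\ge2$ it is strictly below the classical parameter count for exact
formulas.

\medskip
\textbf{Keywords:} Gaussian sequence model; Spherical harmonics; Optimal design;
Positive cubature; Sphere packing; Spectral gap.

\medskip
\textbf{MSC (2020):} 62K05; 62G08; 65D32; 52C17; 42C10
\end{abstract}

\section{Introduction}

Isotropic Gaussian priors on the sphere are diagonal in the spherical harmonic
basis. When the likelihood is diagonal too, the posterior is a product measure
with explicit factors. Durastanti \cite{Dur26} develops Bayesian regression on
$\Sd$ from this representation and asserts that it is exact under uniform
random design. That assertion does not hold. The likelihood for the $p_L$
coefficients of degree at most $L$ involves the empirical Gram matrix $G$ of the
harmonics, and for $n$ independent uniform points
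\[
\E\|G-I\|_{\mathrm{HS}}^2=p_L(p_L-1)/n .
\]
The error per coefficient is small at the truncation level of \cite{Dur26},
where $p_L=o(n)$. It is of order one when a fixed fraction of the available
degrees of freedom is estimated. We ask how large this fraction can be, for the
best design, if the sequence model is to remain valid.

Two neighbouring problems are well studied. The identity $G=I$ says that the
points form a spherical $2L$-design \cite{DGS77}. Such designs exist with
$O(L^d)$ points \cite{BRV13}, and Kroll \cite{Kroll} uses them to prove
asymptotic equivalence with white noise. On $\mathbb{S}^2$, a recent
construction needs about $2.94L^2$ points \cite{Designs26}. The classical
optimal designs with unequal weights have about $2L^2$ sites \cite{DMP05}, and
counting parameters suggests $\frac43L^2$ \cite{McL63}. Lower bounds are given
in \cite{ChengYu,DGS77,Yud97}. If one only asks that $G$ be well conditioned,
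the critical size is $p_L\sim L^2$ \cite{Mar07,MO10}, but a constant fraction of
the information may then be lost.

We show that asymptotically lossless diagonalization has its own sharp
threshold, given by an extremal problem for Euclidean point sets with a spectral
gap. On $\mathbb{S}^2$ the critical sample size is $(1.102\ldots)L^2$. On
$\mathbb{S}^8$ and $\mathbb{S}^{24}$ it is $p_L$ divided by the density of the
$E_8$ and Leech packings. Behind these results is a self-improvement principle:
if $G$ is close to $I$ merely on average, then there are weighted designs of
almost the same size for which $G-I$ is exponentially small. This also
gives the asymptotic size of approximate positive cubature formulas.

Several ingredients are classical. Petersen and Middleton \cite{PM62} related
lattice sampling in $\R^d$ to lattice packing. Point sets with a spectral gap
are called stealthy in physics, and Torquato, Zhang and Stillinger \cite{TZS15}
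single out the duals of the densest lattices. Our upper bound on the threshold
uses the functions of Cohn and Elkies \cite{CE03} with space and frequency
exchanged. It is the Euclidean form of the linear programming bound for designs
\cite{DGS77,Yud97}, and we claim no novelty for it in the case of exact
formulas. Scaling limits of spherical polynomials are used in
\cite{DGT20,Mar07}; see \cite{Huang} for local Paley--Wiener limits and
near-minimal cubature on Euclidean bodies. Saving nodes at the price of a tiny
error is familiar from reduced Gaussian grids \cite{HS91}. Our contribution is a
transfer between the sphere and $\R^d$ that loses nothing in either direction,
and the sharp thresholds that follow from it.

\paragraph{Plan of the paper.}
Section~\ref{sec:preli} introduces the Euclidean constants.
Section~\ref{sec:reg} states the results for regression, and
Section~\ref{sec:cub} those for cubature. Section~\ref{sec:num} lists numerical
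values. Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:preli}

\subsection{Harmonic structure and Gram matrices}

Fix $d\ge1$. Let $\mu$ be the uniform probability measure on $\Sd$, let
$\omega_d$ be the surface area, and let $\{Y_{\ell,m}\}$ be real spherical
harmonics, orthonormal in $L^2(\mu)$. The harmonics of degree at most $L$ span a
space $\cH_L$ of dimension $p_L$, and we collect them in a vector $Y(x)$. By the
addition formula, $\sum_mY_{\ell,m}(x)^2$ does not depend on $x$; in particular
$|Y(x)|^2=p_L$. Writing $B_r$ for the open ball of radius $r$ in $\R^d$ and
$|B_r|$ for its volume, we have
\begin{equation}\label{eq:weyl}
p_L\sim\omega_d\,|B_{L/2\pi}| .
\end{equation}

A design is a list $X=(x_1,\dots,x_n)$ of points of $\Sd$, with repetitions
allowed. A weighted design also carries weights $w_i\ge0$. Unless weights are
mentioned, $w_i=1/n$. Put
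\[
G=\sum_{i=1}^nw_i\,Y(x_i)Y(x_i)^\top .
\]
We measure its distance from the identity by
\[
e_L(X)=\lambda_{\min}(G),\qquad
D_L(X)=\frac{\|G-I\|_{\tr}}{p_L},\qquad
A_L(X)=\frac{\|G-I\|_{\mathrm{HS}}^2}{p_L},
\]
where $\|\cdot\|_{\tr}$ and $\|\cdot\|_{\mathrm{HS}}$ are the trace and
Hilbert--Schmidt norms. We call these quantities the efficiency, the defect and
the mean squared aliasing. For equal weights, $\tr G=p_L$, so $e_L\le1$.
The letters $c,C$ denote positive constants, and $a\simeq b$ means
$cb\le a\le Cb$.

\subsection{Spectral gaps and sphere packing}

We use $\hat\varphi(\xi)=\int\varphi(x)e^{-2\pi i\langle\xi,x\rangle}dx$ and call
$\supp\hat\varphi$ the spectrum of $\varphi$.

\begin{definition}[Spectral gap and critical densities]
A positive tempered measure $\nu$ on $\R^d$ has gap $r>0$ if
$\int\varphi\,d\nu=\int\varphi\,dx$ for every Schwartz function $\varphi$ with
spectrum in $B_r$. Define
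\begin{align*}
\delta_d&=\sup\bigl\{|B_{r/2}|:\ \text{some counting measure has gap } r\bigr\},\\
\delta_d^+&=\sup\Bigl\{|B_{r/2}|:\ \text{some $\nu$ with }
\liminf_{R\to\infty}\frac{\#(\supp\nu\cap B_R)}{|B_R|}\le1
\text{ has gap } r\Bigr\}.
\end{align*}
Counting measures may have multiple points.
\end{definition}

Suppose that $\nu$ has a gap. Let $\psi_0\ge0$ be a Schwartz function with
integral one and sufficiently small spectrum. Testing on its translates shows
that $\nu$ has uniformly bounded mass on unit balls. Hence
$\chi_R=\mathbf 1_{B_R}*\psi_0$ satisfies
\begin{equation}\label{eq:mass}
\int\chi_R\,d\nu=|B_R|,\qquad
\int|\chi_R-\mathbf 1_{B_R}|\,d\nu=O(R^{d-1}).
\end{equation}
In particular $\nu(B_R)\sim|B_R|$, and so $\delta_d\le\delta_d^+$.

\paragraph{Packing constants.}
Let $\Delta_d^{\mathrm{lat}}$ be the largest density of a lattice packing of
equal balls in $\R^d$. The Cohn--Elkies bound \cite{CE03} on the density of any
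packing is
\[
\Delta_d^{\mathrm{LP}}=\inf\ |B_{r/2}|\,\frac{g(0)}{\hat g(0)} .
\]
The infimum is over even, real, continuous, integrable $g$ with $\hat g\ge0$,
$\hat g(0)>0$ and $g\le0$ outside $B_r$. By scaling, it does not depend on $r$.

We use the following results of Viazovska \cite{Via17} and of Cohn, Kumar,
Miller, Radchenko and Viazovska \cite{CKMRV}. Put $r_0=\sqrt2$ if $d=8$ and
$r_0=2$ if $d=24$. There is a radial Schwartz function $g_*$ with
\begin{equation}\label{eq:magic}
g_*(0)=\hat g_*(0)=1,\qquad \hat g_*\ge0,\qquad
g_*\le0\ \text{ outside } B_{r_0}.
\end{equation}
For $d=8$, moreover, $\hat g_*(x)>0$ unless $|x|^2\in\{2,4,6,\dots\}$. The $E_8$
and Leech lattices are self-dual with minimal distance $r_0$. Thus
$\Delta_d^{\mathrm{lat}}=\Delta_d^{\mathrm{LP}}=|B_{r_0/2}|$ in these two
dimensions.

\section{Bayesian Regression at the Critical Sampling Density}\label{sec:reg}

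\subsection{Regression model and sequence representation}

We observe
\begin{equation}\label{eq:model}
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $f_0=\sum a_{\ell,m}Y_{\ell,m}\in\cH_L$ and the errors are independent
$\mathcal N(0,\sigma^2)$ with $\sigma$ known.

A truncated isotropic prior makes the $a_{\ell,m}$, $\ell\le L$, independent
$\mathcal N(0,C_\ell)$ with $C_\ell>0$. Put $\tau=\sigma^2/n$, and let $W$ be the
diagonal matrix of shrinkage factors $C_\ell/(C_\ell+\tau)$. The Bayes risk in
$L^2(\mu)$ is $\tau\tr(W^{-1}+G-I)^{-1}$, whereas the sequence model predicts
$\tau\tr W$. We denote the ratio of the first to the second by $\mathcal B(X)$.

\begin{proposition}[Statistical meaning of efficiency and defect]\label{prop:finite}
Let $X$ be any design.
\begin{enumerate}
\item[(a)] Let $\kappa>0$. There is a randomized statistic $\tilde a$ with
\begin{equation}\label{eq:seq}
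\tilde a_{\ell,m}=a_{\ell,m}+\frac{\sigma}{\sqrt{\kappa n}}\,\xi_{\ell,m},
\qquad \xi_{\ell,m}\ \text{independent }\mathcal N(0,1),\quad \ell\le L,
\end{equation}
for every $f_0\in\cH_L$ if and only if $\kappa\le e_L(X)$.
\item[(b)] We have $D_L(X)\le2(1-e_L(X))$. For every truncated isotropic prior,
\[
1+\lambda_{\min}(W)^3D_L(X)^2\le\mathcal B(X)\le 1/e_L(X).
\]
\end{enumerate}
\end{proposition}

\subsection{The sharp threshold}

\begin{theorem}[Critical sampling density]\label{thm:main}
Let $L\to\infty$ and $p_L/n\to\gamma\in[0,\infty)$.
\begin{enumerate}
\item[(a)] If $\gamma<\delta_d$, there are designs of size $n$ with $e_L\to1$.
For these designs, \eqref{eq:seq} holds with $\kappa\to1$, and
$\mathcal B\to1$ uniformly over truncated isotropic priors and noise levels.
\item[(b)] If $\gamma>\delta_d$, there is $c=c(d,\gamma)>0$ such that, for large
$L$, every design of size $n$ satisfies
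\[
D_L\ge c,\qquad e_L\le1-c/2,\qquad \mathcal B\ge1+c^2\lambda_{\min}(W)^3 .
\]
\end{enumerate}
\end{theorem}

By a diagonal argument, there are also designs with $p_L/n\to\delta_d$ and
$e_L\to1$. The next result locates the threshold.

\begin{theorem}[Comparison with sphere packing]\label{thm:packing}
For every $d\ge1$,
\[
\Delta_d^{\mathrm{lat}}\le\delta_d\le\delta_d^+\le\Delta_d^{\mathrm{LP}}\le1 .
\]
In particular,
\[
\delta_1=\delta_1^+=1,\qquad
\delta_8=\delta_8^+=\frac{\pi^4}{384},\qquad
\delta_{24}=\delta_{24}^+=\frac{\pi^{12}}{12!},
\]
and $0.9068<\pi/\sqrt{12}\le\delta_2\le\delta_2^+<0.9070$.
\end{theorem}

\begin{remark}[Interpretation]
The lower bound on $\mathcal B$ is informative when $nC_\ell/\sigma^2$ is bounded
below for $\ell\le L$, so that all retained modes are visible above the noise.
The threshold is then the same for all priors. Since
$\Delta_d^{\mathrm{LP}}\le2^{-(0.599+o(1))d}$ \cite{CZ14}, lossless
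diagonalization requires oversampling by a factor exponential in $d$. Stable
recovery is possible with any oversampling factor above one \cite{MO10}.
\end{remark}

\subsection{Critical behavior and the role of geometry}

In dimensions $8$ and $24$ the transition can be described more closely.
Let $\Phi$ be the exponential map at a uniform random point of $\Sd$, written in
a uniform random orthonormal frame. Put $s=(n/\omega_d)^{1/d}$. The \emph{local
picture} of a weighted design is the random measure
\begin{equation}\label{eq:local}
\nu_L=n\sum_{i=1}^nw_i\,\delta_{s\Phi^{-1}(x_i)}\quad\text{on }\R^d,
\end{equation}
where $\Phi^{-1}$ takes values in $B_\pi$.

\begin{theorem}[Crystallization and critical exponent]\label{thm:critical}
Consider designs with equal weights, and let $L\to\infty$.
\begin{enumerate}
\item[(a)] If $d=8$, $p_L/n\to\delta_8$ and $D_L\to0$, then $\nu_L$ converges in
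law, for the vague topology, to a uniformly rotated and translated copy of
$E_8$.
\item[(b)] If $d\in\{8,24\}$ and $p_L/n\to\gamma\in(\delta_d,2\delta_d]$, then for
large $L$
\[
\min_XA_L(X)\simeq(\gamma-\delta_d)^{(d+1)/2},
\]
with constants depending only on $d$.
\end{enumerate}
\end{theorem}

The threshold itself depends neither on symmetry nor on curvature.

\begin{theorem}[Closed manifolds]\label{thm:manifold}
Replace $\Sd$ by a smooth, closed, connected Riemannian manifold of dimension
$d$, with $\mu$ its normalized volume. Let $\cH_L$ be spanned by the
Laplace--Beltrami eigenfunctions with eigenvalue at most $L^2$, and let
$p_L/n\to\gamma<\infty$ as $L\to\infty$. Then $\max_Xe_L(X)\to1$ if
$\gamma<\delta_d$, and $\limsup\max_Xe_L(X)<1$ if $\gamma>\delta_d$.
\end{theorem}

\section{Cubature Interpretation}\label{sec:cub}

Let $N(t,\epsilon)$ be the least number of nodes on $\Sd$ that carry positive
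weights with
\begin{equation}\label{eq:cub}
\Bigl|\sum_iw_iP(x_i)-\int P\,d\mu\Bigr|\le\epsilon\,\|P\|_{L^1(\mu)},
\qquad P\in\cH_t .
\end{equation}
Taking $P=f^2$ shows that \eqref{eq:cub} implies
$\|G-I\|_{\mathrm{op}}\le\epsilon$ whenever $2L\le t$.

\begin{theorem}[Size of approximate positive cubature]\label{thm:cub}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is $c>0$ such that, for large $t$,
\[
N(t,e^{-ct})\le(1+\eta)\frac{p_t}{2^d\delta_d^+}.
\]
\item[(b)] Weighted designs with $N$ nodes and $D_L\to0$ as $L\to\infty$ satisfy
$\limsup p_L/N\le\delta_d^+$.
\end{enumerate}
Consequently, if $0<\epsilon_t\to0$ and $\log(1/\epsilon_t)=o(t)$, then
\[
\lim_{t\to\infty}\frac{N(t,\epsilon_t)}{p_t}=\frac1{2^d\delta_d^+}.
\]
\end{theorem}

A formula with $N$ nodes has $(d+1)N$ parameters, and exactness imposes $p_t$
equations. This is the origin of the benchmark $N\approx p_t/(d+1)$
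\cite{McL63}.

\begin{corollary}[Below the parameter count]\label{cor:count}
For every $d\ge2$, the limit in Theorem~\ref{thm:cub} is strictly less than
$1/(d+1)$. It is at most $C/d^2$ for an absolute constant $C$. For $d=2$ it lies
between $0.2756$ and $\sqrt3/(2\pi)<0.2757$.
\end{corollary}

Statistically, the weights allocate measurement precision among the sites. With
this allocation, the product posterior of \cite{Dur26} becomes correct up to an
exponentially small factor.

\begin{corollary}[Validity of the product posterior]\label{cor:post}
For every $\eta>0$ there are $c,C>0$ and, for large $L$, weighted designs with at
most $(1+\eta)p_L/\delta_d^+$ sites that have the following property. Let the
error at $x_i$ have variance $\tau/w_i$, where $\tau>0$ is arbitrary, and put
$\hat a=\sum_iw_iy_iY(x_i)$. For every truncated isotropic prior and all data,
the posterior is within total variation distance
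\[
Ce^{-cL}\bigl(1+\tau^{-1/2}|\hat a|\bigr)
\]
of $\mathcal N(W\hat a,\tau W)$.
\end{corollary}

\begin{remark}[What is not proved]
Our formulas are not exact, and we obtain no upper bound on $N(t,0)$.
Corollary~\ref{cor:count} shows that a proof of the parameter count as a lower
bound, if it is true, must be sensitive to errors smaller than every
$e^{-o(t)}$. We identify $\delta_d$ and $\delta_d^+$ exactly only for $d=1,8,24$.
Sharpness of the Cohn--Elkies bound in the plane would give the value
$\pi/\sqrt{12}$ for $d=2$; we use only the numerical bound of \cite{CE03}.
\end{remark}

\section{Numerical values}\label{sec:num}

Table~\ref{tab} follows from Theorem~\ref{thm:packing}. For $d=2,3$ it uses the
hexagonal and face-centred cubic packings, and the bounds $0.28868$ and
$0.18616$ on $\Delta_d^{\mathrm{LP}}/|B_1|$ computed in \cite{CE03}.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
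\toprule
$d$ & $\delta_d$ and $\delta_d^+$ & Equations per node, $2^d\delta_d^+$
& Parameters per node\\
\midrule
$1$ & $1$ & $2$ & $2$\\
$2$ & $0.9068$ to $0.9070$ & $3.627$ to $3.628$ & $3$\\
$3$ & $0.7404$ to $0.7799$ & $5.92$ to $6.24$ & $4$\\
$8$ & $0.25366\ldots$ & $64.9\ldots$ & $9$\\
$24$ & $0.001929\ldots$ & about $32373$ & $25$\\
\bottomrule
\end{tabular}
\caption{Critical densities, and the limit of $p_t/N(t,\epsilon_t)$.}
\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

The proofs rest on two lemmas. The first carries a measure with a gap to the
sphere. The second recovers such a measure from any sequence of nearly diagonal
designs.

\begin{lemma}[Transplantation]\label{lem:trans}
Let $\nu$ be as in the definition of $\delta_d^+$, with gap $r$, and let
$0<\eta<1$. There are $c,t_0>0$ such that, whenever $t\ge t_0$ and
$2\pi rs\ge(1+\eta)t$, the bound \eqref{eq:cub} holds with $\epsilon=e^{-ct}$ for
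some formula with at most $(1+\eta)\omega_ds^d$ nodes. If $\nu$ is a counting
measure and nodes may be repeated, one can require in addition that
$w_i\le(\omega_ds^d)^{-1}$ for all $i$.
\end{lemma}

\begin{proof}
Constants may depend on $d,r,\eta$, but not on $s$ or $t$.

\medskip
\textit{Step 1: Spherical polynomials are band-limited in exponential coordinates.}
Identify the tangent space at $o\in\Sd$ with $\R^d$. The exponential map and its
Jacobian are
\[
\Phi(x)=o\cos|x|+x\,\frac{\sin|x|}{|x|},\qquad
J(x)=\Bigl(\frac{\sin|x|}{|x|}\Bigr)^{d-1},
\]
and $\int Q\,d\mu=\omega_d^{-1}\int_{B_\pi}J\,(Q\circ\Phi)\,dx$. We regard $\Phi$
and $J$ as defined on all of $\R^d$.

The functions $\cos|x|$ and $\sin|x|/|x|$ extend to entire functions on
$\mathbb C^d$, and
$|\operatorname{Im}(z_1^2+\dots+z_d^2)^{1/2}|\le|\operatorname{Im}z|$. By the
Paley--Wiener--Schwartz theorem, their spectra lie in the closed ball of radius
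$1/2\pi$. Multiplication by a coordinate does not enlarge a spectrum, and spectra
add under products. Hence, for $Q\in\cH_T$, the function $J\,(Q\circ\Phi)$ has
spectrum in the closed ball of radius $(T+d-1)/2\pi$. It is bounded by
$\|Q\|_\infty$, and therefore all its derivatives are bounded.

\medskip
\textit{Step 2: Band-limited cutoffs.}
Partition $\Sd$ into finitely many small cells $E_j$ with null boundaries, and
let $\Phi_j$ be the exponential map at a point of $E_j$. Since $J(0)=1$, we can
choose the cells and open sets $U_j$ so that
\[
\overline{\Phi_j^{-1}(E_j)}\subset U_j\subset B_{1/2},\qquad
\sum_j|U_j|\le(1+\eta/2)\,\omega_d .
\]
Put $m=\lfloor\eta t/3\rfloor$ and
\[
\chi_j(u)=c_m\int_{E_j}\Bigl(\frac{1+\langle u,v\rangle}{2}\Bigr)^m d\mu(v),
\]
where $c_m\le Cm^{d/2}$ is chosen so that $\sum_j\chi_j=1$. Then
$\chi_j\in\cH_m$, $0\le\chi_j\le1$, and $\chi_j\circ\Phi_j\le Ce^{-cm}$ on
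$B_\pi\setminus U_j$.

Fix a Schwartz function $\phi\ge0$ with spectrum in $B_{1/2\pi}$ and
$\phi(x)<\phi(0)=1$ for $x\ne0$. The squared Fourier transform of an even smooth
probability density with small support will do. Put
$\theta=\mathbf 1_{B_1}*\phi^m/\int\phi^m$. This is a Schwartz function with
spectrum in $B_{m/2\pi}$ and $0\le\theta\le1$. Since $\int\phi^m\ge cm^{-d/2}$ and
$\phi^m\le Ce^{-cm}\phi$ outside $B_{1/2}$,
\[
1-\theta(x)\le Ce^{-cm}\quad(|x|\le1/2),\qquad
\theta(x)\le Ce^{-cm}|x|^{-d-1}\quad(|x|\ge2).
\]

\medskip
\textit{Step 3: Choice of the nodes.}
Let $Z$ be the set of atoms of $\nu$, listed with multiplicity in the counting
case. In both cases $\liminf\#(Z\cap B_R)/|B_R|\le1$. Since
\[
\int_{B_{R-s}}\#\bigl(Z\cap(b+sU_j)\bigr)\,db\le s^d|U_j|\,\#(Z\cap B_R),
\]
some translate $b_j+sU_j$ contains at most $s^d|U_j|+1$ points of $Z$. Let
$\nu_j$ be the image of $s^{-d}\nu$ under $z\mapsto(z-b_j)/s$. It has gap $rs$,
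and its mass on unit balls is at most $C$.

For each atom $x\in U_j$ of $\nu_j$, place a node at $\Phi_j(x)$ with weight
\[
\omega_d^{-1}\,\nu_j(\{x\})\,J(x)\,\chi_j(\Phi_j(x)).
\]
In the counting case, split this weight equally among the copies of $x$. For
large $t$, the number of nodes and the size of the weights are as claimed.

\medskip
\textit{Step 4: Control of the error.}
For $P\in\cH_t$, put $F_j=J\cdot(\chi_jP)\circ\Phi_j$. By Steps 1 and 2,
$\theta F_j$ is a Schwartz function whose spectrum has radius at most
$(t+2m+d-1)/2\pi$. This is less than $rs$ for large $t$, so
\[
\int\theta F_j\,d\nu_j=\int\theta F_j\,dx .
\]
By Step 2, each of $\mathbf 1_{U_j}F_j$ and $\mathbf 1_{B_\pi}F_j$ differs from
$\theta F_j$ by at most $Ce^{-cm}(1+|x|)^{-d-1}\|P\|_\infty$. Hence
\[
\Bigl|\,\omega_d^{-1}\int_{U_j}F_j\,d\nu_j-\int\chi_jP\,d\mu\Bigr|
\le Ce^{-cm}\|P\|_\infty .
\]
Sum over $j$. The reproducing kernel of $\cH_t$ is bounded by $p_t$, so
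$\|P\|_\infty\le p_t\|P\|_{L^1(\mu)}$. Decreasing $c$ absorbs the polynomial
factor.
\end{proof}

For the second lemma we need smoothed projections. Given $0<\eta<1$, let
$h:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1-\eta]$ and to $0$ on
$[1,\infty)$. Let $H$ be diagonal with entries $h(\ell/L)$, and put
$K(u,v)=Y(u)^\top HY(v)$. We use two standard facts. First, for every $k$
(see \cite{BD05}),
\begin{equation}\label{eq:decay}
|K(u,v)|\le C_{k,h}\,L^d\bigl(1+L\,d_{\Sd}(u,v)\bigr)^{-k}.
\end{equation}
Second, suppose that $p_L/n\to|B_{r/2}|$, and let $s=(n/\omega_d)^{1/d}$. The
Mehler--Heine formula gives, locally uniformly in $x,y\in\R^d$ (see
\cite{DGT20}),
\begin{equation}\label{eq:limit}
n^{-1}K\bigl(\Phi(x/s),\Phi(y/s)\bigr)\to\psi(x-y),\qquad
\hat\psi(\xi)=h(2|\xi|/r).
\end{equation}
With $\Phi$ random as in \eqref{eq:local}, define
\[
k_x=HY(\Phi(x/s)),\qquad \cE_L(x,y)=n^{-1}k_x^\top(G-I)k_y .
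\]
Since $\Phi(x/s)$ is uniform on $\Sd$, we have $\E\,k_xk_x^\top=H^2\preceq I$.

\begin{lemma}[Local limits]\label{lem:limit}
Consider weighted designs with $L\to\infty$, $p_L/n\to\gamma=|B_{r/2}|\in(0,\infty)$
and $\sum_iw_i\to1$. The local pictures $\nu_L$ are tight. Let $\nu$ be the limit
in law along a subsequence.
\begin{enumerate}
\item[(a)] The law of $\nu$ is invariant under Euclidean motions, and
$\E\,\#(\supp\nu\cap B_R)\le|B_R|$. If all weights equal $1/n$, then $\nu$ is a
counting measure.
\item[(b)] For fixed $x,y$, the variable $\cE_L(x,y)$ converges in law to
\[
\cE(x,y)=\int\psi(x-z)\psi(y-z)\,\bigl(d\nu(z)-dz\bigr).
\]
\item[(c)] If $D_L\to0$, then $\nu$ has gap $r$ almost surely, and
$\gamma\le\delta_d^+$. If in addition all weights equal $1/n$, then
$\gamma\le\delta_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: Tightness and invariance.}
Each point $s\Phi^{-1}(x_i)$ has density $n^{-1}J(z/s)\le n^{-1}$ on $B_{\pi s}$.
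Thus $\E\nu_L\le(1+o(1))\,dz$, which gives tightness and $\E\nu\le dz$. In
particular $\nu$ is tempered almost surely.

The expected number of atoms of $\nu_L$ in $B_R$ is at most $|B_R|$. The number
of support points in an open set is lower semicontinuous under vague
convergence, so this bound passes to $\nu$. Vague limits of counting measures
are counting measures.

The base point and frame form a Haar distributed orthogonal matrix, whose law is
invariant under right multiplication. Rotating the frame rotates $\nu_L$. Moving
the base point and frame along the geodesic in direction $b$, by the distance
$|b|/s$, translates $\nu_L$ by $-b$ up to a displacement that is $o(1)$ on compact
sets. This proves (a).

\medskip
\textit{Step 2: Convergence of the aliasing kernel.}
Write $K_L(x,z)$ for the left side of \eqref{eq:limit}. By the definition of $G$,
\[
\cE_L(x,y)=\int_{B_{\pi s}}K_L(x,z)K_L(y,z)\,
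\bigl(d\nu_L(z)-J(z/s)\,dz\bigr).
\]
By \eqref{eq:decay} and Step 1, the contribution of $|z|>R$ tends to zero in mean
as $R\to\infty$, uniformly in $L$. Together with \eqref{eq:limit}, this proves
(b).

\medskip
\textit{Step 3: The spectral gap.}
For a symmetric matrix $A$ we have
$2|u^\top Av|\le u^\top|A|u+v^\top|A|v$. Hence
\[
\E|\cE_L(x,y)|\le n^{-1}\|G-I\|_{\tr}=(p_L/n)D_L\to0 .
\]
Almost surely, therefore, $\cE(x,y)=0$ for all rational $x,y$ and for a fixed
sequence of cutoffs $h$ with $\eta\to0$. By continuity this holds for all $x,y$.

Let $\varphi$ be a Schwartz function with spectrum in $B_{r/2}$, and let
$\xi\in B_{r/2}$. Choose $h$ so that $\hat\psi=1$ at $\xi$ and on the spectrum of
$\varphi$. Integrating $\cE(x,y)=0$ against
$\varphi(x)e^{2\pi i\langle\xi,y\rangle}$ gives
\[
\int\varphi(z)e^{2\pi i\langle\xi,z\rangle}\bigl(d\nu(z)-dz\bigr)=0 .
\]
The balls $\xi+B_{r/2}$ cover $B_r$. By a partition of unity in frequency, every
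Schwartz function with spectrum in $B_r$ is a finite sum of such integrands. So
$\nu$ has gap $r$.

By (a) and Fatou's lemma, some realization with gap $r$ also has
$\liminf\#(\supp\nu\cap B_R)/|B_R|\le1$. Thus $\gamma\le\delta_d^+$. For equal
weights this realization is a counting measure, and $\gamma\le\delta_d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
If $G\succeq\kappa I$, the least-squares estimator has law
$\mathcal N(a,\tau G^{-1})$. Adding independent
$\mathcal N(0,\tau(\kappa^{-1}I-G^{-1}))$ noise gives \eqref{eq:seq}. Conversely,
the data have Fisher information $G/\tau$, and \eqref{eq:seq} has Fisher
information $\kappa I/\tau$. Randomization cannot increase information, so
$\kappa I\preceq G$. This proves (a).

Since $\tr(G-I)=0$, the trace norm of $G-I$ is twice the trace of its negative
part. Hence $D_L\le2(1-e_L)$. Next, $W^{-1}+G-I\succeq e_LW^{-1}$ gives
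$\mathcal B\le1/e_L$.

For the lower bound put $M=W^{1/2}(G-I)W^{1/2}$. By the addition formula, each
diagonal block of $G-I$ of fixed degree has trace zero. Thus $\tr M=\tr WM=0$, and
\[
\tr(W^{-1}+G-I)^{-1}=\tr W(I+M)^{-1}=\tr W+\tr WM^2(I+M)^{-1}.
\]
The Cauchy--Schwarz inequality gives
\[
\|M\|_{\tr}^2\le\tr(I+M)\,\tr M^2(I+M)^{-1}=p_L\tr M^2(I+M)^{-1}.
\]
It remains to use $\|M\|_{\tr}\ge\lambda_{\min}(W)\,p_LD_L$ and $\tr W\le p_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma<\delta_d$. Choose a counting measure with gap $r$ such that
$|B_{r/2}|>\gamma$, and take $\eta$ so small that
$(1+\eta)^{d+1}\gamma<|B_{r/2}|$. Define $s$ by $(1+\eta)\omega_ds^d=n$. By
\eqref{eq:weyl}, $2\pi rs\ge(1+\eta)2L$ for large $L$.

Lemma~\ref{lem:trans} with $t=2L$ gives at most $n$ nodes, with weights at most
$(1+\eta)/n$. Add arbitrary points to obtain a design of size $n$. For
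$f\in\cH_L$,
\[
\frac{1+\eta}{n}\sum_{i=1}^nf(x_i)^2\ge\sum_iw_if(x_i)^2
\ge(1-e^{-2cL})\|f\|_{L^2(\mu)}^2 .
\]
Thus $\liminf\max_Xe_L(X)\ge1/(1+\eta)$. Letting $\eta\to0$ and applying
Proposition~\ref{prop:finite} proves (a).

If the bound on $D_L$ in (b) failed, there would be designs with $L\to\infty$,
$p_L/n\to\gamma>\delta_d$ and $D_L\to0$. This contradicts
Lemma~\ref{lem:limit}(c). The other two bounds follow from
Proposition~\ref{prop:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
\textit{Step 1: Lattices.}
A lattice with covolume one and minimal distance $r$ has packing density
$|B_{r/2}|$. By Poisson summation, the counting measure of its dual has gap $r$.
Hence $\Delta_d^{\mathrm{lat}}\le\delta_d$.

\medskip
\textit{Step 2: Linear programming.}
Let $\nu$ be as in the definition of $\delta_d^+$, with gap $r$. Fix $r'<r$ and a
function $g$ admissible for the Cohn--Elkies bound at radius $r'$. Take $\chi_R$
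as in \eqref{eq:mass}, with spectrum in $B_{r-r'}$. The gap gives
$\widehat{\chi_R\nu}=\hat\chi_R$ on $B_{r'}$. The sign conditions on $g$ then
yield
\begin{align*}
\hat g(0)\sum_z\chi_R(z)^2\nu(\{z\})^2
&\le\iint\hat g(x-y)\chi_R(x)\chi_R(y)\,d\nu(x)\,d\nu(y)\\
&=\int g\,|\widehat{\chi_R\nu}|^2
\le\int_{B_{r'}}g\,|\hat\chi_R|^2=(g(0)+o(1))|B_R| .
\end{align*}
The last step holds because $|\hat\chi_R|^2/|B_R|$ is an approximate identity.
By the Cauchy--Schwarz inequality and \eqref{eq:mass}, the sum on the left is at
least
\[
\frac{\bigl(\int_{B_R}\chi_R\,d\nu\bigr)^2}{\#(\supp\nu\cap B_R)}
\ge(1-o(1))|B_R|
\]
along a sequence $R\to\infty$. So $\hat g(0)\le g(0)$ for every admissible $g$,
that is, $|B_{r'/2}|\le\Delta_d^{\mathrm{LP}}$. Now let $r'\uparrow r$.

Taking $g=\mathbf 1_{B_{r/2}}*\mathbf 1_{B_{r/2}}$ shows that
$\Delta_d^{\mathrm{LP}}\le1$. The special values follow from \eqref{eq:magic} and
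the bounds recalled in Section~\ref{sec:num}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
We use the second-order theory of point processes \cite[Chapter~8]{DVJ}. Let
$\nu$ be a stationary point process with intensity one and locally finite second
moments. It has a positive tempered spectral measure $S$ with
\[
\E\Bigl|\int\varphi\,(d\nu-dz)\Bigr|^2=\int|\hat\varphi|^2\,dS
\]
for Schwartz $\varphi$. For every even Schwartz function $g$,
\begin{equation}\label{eq:bartlett}
g(0)+\int g\,dS=\hat g(0)+\int\hat g\,d\alpha .
\end{equation}
Here $\alpha\ge0$ is the intensity measure, per unit volume, of the differences
between distinct points of $\nu$. Copies of a multiple point count as distinct.

\medskip
\textit{Step 1: Crystallization.}
In (a), every local limit $\nu$ has gap $\sqrt2$ by Lemma~\ref{lem:limit}. So it
has intensity one, its mass on unit balls is bounded, and $S(B_{\sqrt2})=0$.
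Applying \eqref{eq:bartlett} to $g_*$ gives $\int\hat g_*\,d\alpha=0$. Almost
surely, then, $\nu$ is simple and all squared distances between its points are
even integers.

Translate one point to the origin. By polarization, the points generate an even
integral lattice $\Lambda$. Since $\nu$ has density one, $\Lambda$ has full rank
and covolume at most one. Its squared covolume is an integer, so $\Lambda$ is
even unimodular, and therefore a copy of $E_8$.

The counting measure of $\Lambda$ dominates $\nu$, and both measures give
integral one to every translate of $\psi_0$. Hence they coincide. The copies of
$E_8$ carry a unique probability law invariant under Euclidean motions, so all
subsequential limits agree. This proves (a).

\medskip
\textit{Step 2: Lower bound in (b).}
Write $\gamma=|B_{r/2}|$, so that $r-r_0\simeq\gamma-\delta_d$. The volume of a
lens satisfies
\[
V(\xi):=|B_{r/2}\cap(\xi+B_{r/2})|\simeq(r-|\xi|)_+^{(d+1)/2}.
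\]
Take designs with $A_L\to A<\infty$ along a subsequence, and a local limit $\nu$.
Since $|k_x|^2\le p_L$, we have $\E\,\cE_L(x,x)^2\le(p_L/n)^2A_L$. By
\eqref{eq:limit} and $\psi(0)>0$, the local masses of $\nu_L$ are thus bounded in
$L^2$. So $\nu$ has intensity one and locally finite second moments.

By orthonormality of the harmonics,
\[
\int_{B_{\pi s}}\E\,\cE_L(0,y)^2J(y/s)\,dy
=n^{-1}\|H(G-I)H\|_{\mathrm{HS}}^2\le(p_L/n)A_L .
\]
Fatou's lemma and Plancherel's theorem in $y$ give
\[
\int(\hat\psi^2*\hat\psi^2)\,dS=\int\E\,\cE(0,y)^2\,dy\le\gamma A .
\]
Letting $\eta\to0$ in the cutoff yields $\int V\,dS\le\gamma A$.

Put $r_1=(r+r_0)/2$ and $g(\xi)=g_*(r_0\xi/r_1)$. This function is Lipschitz and
nonpositive outside $B_{r_1}$. Hence
\[
g(\xi)\le C(r_1-|\xi|)_+\le C(r-r_0)^{-(d-1)/2}V(\xi).
\]
On the other hand, \eqref{eq:bartlett} gives
$\int g\,dS\ge(r_1/r_0)^d-1\ge c(r-r_0)$. Therefore
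$A\ge c(r-r_0)^{(d+1)/2}$.

\medskip
\textit{Step 3: Upper bound in (b).}
Let $\Lambda$ be the $E_8$ or Leech lattice. Take partitions $\{E_j\}$ with null
boundaries whose mesh tends to zero sufficiently slowly with $L$. In each cell
place the points $\Phi_j(z/s)$, $z\in\Lambda\cap B_{s/2}$, that lie in it at
distance at least $1/s$ from its boundary. There are $(1+o(1))n$ such points.
Delete or duplicate $o(n)$ of them to obtain exactly $n$.

Each cap of radius $1/L$ contains a bounded number of points. Applying
\eqref{eq:decay} to a kernel that reproduces $\cH_L$, and then Schur's test,
gives $\|G\|_{\mathrm{op}}\le C$. Since $\|I-H\|_{\tr}\le C\eta p_L$ for large $L$,
\[
\tr G^2\le\tr(HGHG)+C\eta p_L .
\]
Around all but $o(n)$ of the points, the rescaled design converges to a copy of
$\Lambda$. By \eqref{eq:decay}, \eqref{eq:limit} and Poisson summation,
\[
\frac{\tr(HGHG)}{n}=\frac1{n^3}\sum_{i,j}K(x_i,x_j)^2
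\longrightarrow\sum_{z\in\Lambda}\psi(z)^2
=\sum_{\xi\in\Lambda}(\hat\psi*\hat\psi)(\xi)\le\sum_{\xi\in\Lambda}V(\xi).
\]
Now $A_L=p_L^{-1}\tr G^2-1$ and $V(0)=\gamma$. Letting $\eta\to0$, we obtain
\[
\limsup A_L\le\gamma^{-1}\sum_{\xi\in\Lambda\setminus\{0\}}V(\xi)
\le C(r-r_0)^{(d+1)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Replace $\omega_d$ by the volume $\omega$ of the manifold. Weyl's law gives
\eqref{eq:weyl}, and the local Weyl law gives $|Y(x)|^2=(1+o(1))p_L$ uniformly.
Hence $\tr G=(1+o(1))p_L$ for all designs, and $\max_Xe_L\le1+o(1)$.

We also use the semiclassical functional calculus
\cite[Proposition~2.1]{BGT04}, \cite[Chapter~14]{Zw12}. For
$b\in C_c^\infty(\R)$, the operator $b(-L^{-2}\Delta)$ is semiclassical
pseudodifferential of order $-\infty$, with parameter $1/L$ and principal symbol
$b(|\xi|^2)$. Its full symbol is supported in the support of the principal
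symbol, up to errors $O(L^{-\infty})$. In particular, \eqref{eq:decay} and
\eqref{eq:limit} hold for the kernel of $h(\sqrt{-\Delta}/L)$, uniformly in the
base point.

\medskip
\textit{Step 1: Below the threshold.}
Choose a counting measure $\nu$ with gap $r$ and $|B_{r/2}|>\gamma$. Fix a small
$\eta>0$. Take a smooth partition of unity $\sum_j\chi_j^2=1$, with $\chi_j$
supported in a normal chart $\Phi_j(U_j)$. Arrange that $\Phi_j$ distorts lengths
and volumes by a factor at most $1+\eta$, and that
$\sum_j|U_j|\le(1+\eta/2)\omega$. Define $s$ by $(1+\eta)\omega s^d=n$. Choose the
measures $\nu_j$ and the nodes as in Step 3 of Lemma~\ref{lem:trans}, and add
points to reach size $n$.

Let $f\in\cH_L$ have norm one, and put
$F_j=J_j^{1/2}\,(\chi_jf)\circ\Phi_j$, where $J_j$ is the Jacobian. We have
$f=b(-L^{-2}\Delta)f$ for a function $b$ equal to one on $[0,1]$ and supported
close to this interval. Hence $F_j$ is the sum of a Schwartz function with
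spectrum in $B_{(1+2\eta)L/2\pi}$ and a remainder that is $O(L^{-\infty})$ in every
Schwartz seminorm, uniformly in $f$.

For small $\eta$ and large $L$, twice this radius is less than $rs$. Therefore
$\int F_j^2\,d\nu_j=\int F_j^2\,dx+o(1)$. Summing over $j$ gives
\[
(1+\eta)s^{-d}\sum_if(x_i)^2\ge\omega-o(1).
\]
So $e_L\ge(1+\eta)^{-2}-o(1)$, and we let $\eta\to0$.

\medskip
\textit{Step 2: Above the threshold.}
Suppose that $\gamma>0$ and $e_L\to1$ along a subsequence. Since
$\tr G\sim p_L$, we have $D_L\to0$. Define $\nu_L$ from a uniform point of the
orthonormal frame bundle, keeping the nodes within half the injectivity radius.
The other nodes contribute $o(1)$ to $\cE_L$ by \eqref{eq:decay}.

Now $\E\nu_L\le C\,dz$, and $\Phi(x/s)$ is uniform because the geodesic flow
preserves Liouville measure. These facts, with \eqref{eq:decay} and
\eqref{eq:limit}, are all that the proof of Lemma~\ref{lem:limit} uses to produce
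a counting measure with gap $r$, where $|B_{r/2}|=\gamma$. Thus
$\gamma\le\delta_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cub}]
Apply Lemma~\ref{lem:trans} with a small parameter $\eta'$ and
$s=(1+\eta')t/(2\pi r)$. By \eqref{eq:weyl}, the number of nodes is at most
\[
(1+\eta')^{d+1}\omega_d\Bigl(\frac{t}{2\pi r}\Bigr)^d
\sim(1+\eta')^{d+1}\frac{p_t}{2^d|B_{r/2}|}.
\]
Choosing $\nu$ with $|B_{r/2}|$ close to $\delta_d^+$ proves (a).

If $D_L\to0$, then $\sum_iw_i=\tr G/p_L\to1$. Also $D_L\ge1-N/p_L$, since $G$ has
rank at most $N$. So $p_L/N$ is bounded, and Lemma~\ref{lem:limit}(c) applies to
each of its positive limit points. This proves (b).

For the last assertion, (a) gives the upper bound because
$\epsilon_t\ge e^{-ct}$ eventually. The lower bound follows from (b) with
$L=\lfloor t/2\rfloor$, since $D_L\le\epsilon_t$ and $p_t\sim2^dp_L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
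Ball \cite{Ball92} proved $2^d\Delta_d^{\mathrm{lat}}\ge2(d-1)\zeta(d)$, which
exceeds $d+1$ for $d\ge2$. Klartag \cite{Kla25} proved
$2^d\Delta_d^{\mathrm{lat}}\ge cd^2$ with an absolute constant $c>0$. Combine these
bounds with Theorems~\ref{thm:packing} and~\ref{thm:cub}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:post}]
Use Theorem~\ref{thm:cub}(a) with $t=2L$. Then $M=W^{1/2}(G-I)W^{1/2}$ satisfies
$\|M\|_{\mathrm{op}}\le e^{-cL}$. Put $b=\tau^{-1/2}W^{1/2}\hat a$. After the linear
change of variables $(\tau W)^{-1/2}$, the two laws become
\[
\mathcal N\bigl((I+M)^{-1}b,\ (I+M)^{-1}\bigr)\qquad\text{and}\qquad
\mathcal N(b,I).
\]
Their Kullback--Leibler divergence is at most
$C\|M\|_{\mathrm{op}}^2(p_L+|b|^2)$. Pinsker's inequality gives the claim, after
decreasing $c$ to absorb $p_L$.
\end{proof}

\end{document}
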